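\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf D}
\newcommand{\Pf}{\mathsf P}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\allowdisplaybreaks

\title{\bf Global Convergence Rates for Online and Batch $k$-Means from Collapsed Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the standard $k$-means updates spread a badly placed codebook over the data without reseeding or balancing. The objective has stationary points whose distortion stays bounded away from zero as the number $k$ of codewords grows, so convergence to stationarity does not decide this. We give a positive answer in every dimension $d\ge2$, for positive Lipschitz densities on a convex body. From \emph{every} initial codebook, online $k$-means with constant gain $\eta\in(0,1]$ has time-averaged distortion $O(k^{-\eta/d})$ after $k^2$ samples, even if the density changes adaptively. From a random codebook that may be confined to a small fixed cube, gradient descent with step $\eta\le1/2$ reaches distortion $O(k^{-1/(d+1)})$ in $\lceil k/\eta\rceil$ iterations, and $t$ Lloyd iterations give $O(1/t+1/\log k)$. The proofs rest on one integral inequality that holds for all Voronoi partitions, whatever the shapes of their cells. For the online rule it makes a Riesz energy of order $d-\eta$ a Lyapunov function. For gradient descent we combine it with a bound on volume expansion in the space of codebooks. The exponents obtained are smaller than the optimal quantization exponent $2/d$.
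\end{abstract}

\section{Introduction}

The $k$-means method~\citep{macqueen,lloyd} represents a data density $\rho$ by a codebook $Y=(y_1,\ldots,y_k)$ and encodes each point by its nearest codeword. If $V_i$ is the set encoded by $y_i$, the distortion and the force on that codeword are
\begin{equation}
 \D(Y):=\int\min_i|x-y_i|^2\rho(x)\dd x,\qquad
 F_i(Y):=\int_{V_i}(x-y_i)\rho(x)\dd x .
 \label{eq:objective}
\end{equation}
Online $k$-means, also called competitive learning, moves the codeword nearest to each new sample a fraction $\eta$ of the way toward it. Gradient descent applies the mean $\eta F_i$ of this step. Lloyd's algorithm moves each codeword to the centroid of its cell.

All three rules are local. If most codewords start in one part of the support, those in the interior of the group are screened from the remaining data by their neighbors. The concern that they stay there is known as the dead-unit problem~\citep{rumelhart,desieno}. In vector-quantized generative models it is called codebook collapse~\citep{oord,huh}. The usual remedies change the algorithm, by reseeding codewords or penalizing unequal usage. We study the unmodified rules and ask:
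\begin{quote}
On regular data, does $k$-means started from a codebook that does not cover the data reach distortion $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ codewords and $\mathrm{poly}(1/\varepsilon)$ updates?
\end{quote}
Here the dimension is fixed, since any codebook with distortion $\varepsilon$ needs at least a constant times $\varepsilon^{-d/2}$ codewords~\citep{graf}. Bounds on the gradient do not answer the question. For the uniform density on $[0,1]^d$, the codebook
\begin{equation}
 y_i=\bigl(\tfrac{2i-1}{2k},\tfrac12,\ldots,\tfrac12\bigr),\qquad i=1,\ldots,k,
 \label{eq:bad}
\end{equation}
is stationary and has distortion at least $(d-1)/12$ for every $k$.

We answer the question affirmatively for online $k$-means and for gradient descent. For the online rule, Theorem~\ref{thm:online} gives the rate $k^{-\eta/d}$ with no condition on the initial codebook. It covers \eqref{eq:bad}, as well as $k$ copies of a single point. For gradient descent, Theorem~\ref{thm:gd} gives the last-iterate rate $k^{-1/(d+1)}$ from a random initialization that need only charge one cube. For Lloyd's algorithm, Theorem~\ref{thm:lloyd} gives $O(1/\varepsilon)$ iterations, but its bound on the number of codewords is exponential in $1/\varepsilon$. No theorem makes an assumption on the trajectory.

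The common tool is Theorem~\ref{thm:radial}, which bounds the effect of one update on a radial potential centered at a codeword. It shows that the codewords repel one another on average, and that the distortion bounds this repulsion from below, up to a short-range error. All proofs are given in the appendices.

\paragraph{Related work.}
Convergence to stationary codebooks is known, under various conditions, for Lloyd's algorithm~\citep{du,pagesyu,portales} and for online $k$-means with decreasing gain~\citep{so}. For constant gain, \citet{bouton} prove uniform ergodicity at fixed $k$ and study the invariant law as $\eta\to0$. Theorem~\ref{thm:online} bounds the distortion under that law as $k\to\infty$. Global guarantees have relied on dimension one~\citep{kieffer}, on separated clusters and a good start~\citep{kumar}, or on a seeding step that is already near-optimal~\citep{arthur}. The many-codeword gradient flow has been analyzed on the line~\citep{cgi1} and near the hexagonal lattice in the plane~\citep{cgi2}. To our knowledge, for $d\ge2$ no earlier work gives a vanishing distortion bound for these three rules from a general initialization that misses part of the support.

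The closest result is due to \citet{mss}. They force all cells to have equal mass by solving an optimal transport problem, and show that one such step from a $ck^{-1/d}$-separated codebook gives squared error $O(k^{-1/d})$. That constraint excludes unused codewords by construction. We work with nearest-neighbor cells, and at $\eta=1$ obtain the same exponent with no separation assumption.

Our volume estimate is a high-probability form of the joint-entropy method that \citet{banerjee} developed for Stein variational gradient descent; \citet{bala} applies that method to mean-shift velocities, together with local occupancy bounds. We also use two familiar devices: exponential barriers, as in Hopf's lemma, and a path-length bootstrap of the kind used for lazy training~\citep{chizat}.

\section{$k$-Means Dynamics: Set-up and Assumptions}

\begin{assumption}[Data]
\label{ass:data}
The dimension is $d\ge2$. The set $\Omega\subset\R^d$ is compact and convex, with nonempty interior and diameter $R$. The probability density $\rho$ is positive on $\Omega$, vanishes elsewhere, and $\log\rho$ is $\Lambda$-Lipschitz on $\Omega$.
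\end{assumption}

This assumption is in force throughout. It allows many modes, and it implies $e^{-\Lambda R}\le|\Omega|\rho\le e^{\Lambda R}$ on $\Omega$. The positive constants $c,C$ may change between lines. They depend only on $d,\Omega,\Lambda$ and on the parameters named in each statement, and never on $k$ or on time. Balls $B(x,r)$ are closed, and $\norm{\cdot}$ is the Euclidean norm on $(\R^d)^k$.

A codebook $Y\in\Omega^k$ may contain repeated points. Let $i(x)$ be the smallest index of a codeword nearest to $x$, and set
\[
 y(x)=y_{i(x)},\qquad f_Y(x)=|x-y(x)|^2,\qquad
 V_i=\{x\in\Omega:i(x)=i\},\qquad m_i=\int_{V_i}\rho .
\]
We write $f$ for $f_Y$ when $Y$ is fixed. The function $\sqrt f$ is $1$-Lipschitz, and $\nabla f=2(x-y(x))$ almost everywhere. The total force is $\Pf(Y)=\sum_i|F_i(Y)|\le R$. The three updates are
\begin{align}
 y_i^+&=y_i+\eta(\xi-y_i)\mathbf 1\{i=i(\xi)\},\quad \xi\sim\rho
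   &&\text{(online $k$-means)},\label{eq:online}\\
 y_i^+&=y_i+\eta F_i(Y)&&\text{(gradient descent)},\label{eq:gd}\\
 y_i^+&=y_i+F_i(Y)/m_i&&\text{(Lloyd's algorithm)}.\label{eq:lloyd}
\end{align}
In \eqref{eq:online} a fresh sample is drawn at each step. In \eqref{eq:lloyd} a codeword with $m_i=0$ stays in place. We denote the iterates by $Y_t$.

\begin{remark}[Role of the support]
Some condition on the support is necessary. Let $\rho$ be uniform on two unit balls separated by a gap larger than $2$. Put one codeword in the first ball and all others in the second. Under each of the three rules every codeword remains in its ball, so the distortion is bounded below uniformly in $k$ and $t$.
\end{remark}

\section{Finite-codebook Rates for Online $k$-Means}

Fix $Y\in\Omega^k$, one of its codewords $z$, a gain $\gamma\in[0,1]$, and a nonincreasing $C^1$ function $w:[0,\infty)\to[0,\infty)$. For $x\in\Omega$ and $0\le g\le f(x)$, define
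\begin{equation}
 a=|y(x)-z|^2,\qquad b=|x-z|^2,\qquad v_g=b-(1-\gamma)g,\qquad v=v_{f(x)} .
 \label{eq:variables}
\end{equation}
Because $z$ is a codeword, $f\le b$, and hence $\gamma b\le v_g\le b$. Put
\[
 \Delta_z(x):=(a-v)\int_0^1w\bigl(a+s\gamma(v-a)\bigr)\dd s .
\]
We have $|y(x)+\gamma(x-y(x))-z|^2=(1-\gamma)a+\gamma b-\gamma(1-\gamma)f=a+\gamma(v-a)$. Thus, if $\Psi'=-w$,
\begin{equation}
 \gamma\Delta_z(x)=\Psi\bigl(|y(x)+\gamma(x-y(x))-z|^2\bigr)-\Psi\bigl(|y(x)-z|^2\bigr).
 \label{eq:increment}
\end{equation}
This is the change in a radial potential centered at $z$ when the sample $x$ is processed.

\begin{theorem}[Radial inequality]
\label{thm:radial}
For all $Y,z,\gamma,w$ as above,
\begin{equation}
 \int_\Omega\Delta_z\,\rho
 \le\int_\Omega\rho(x)\int_0^{f(x)}\mathcal B(b,v_g)\dd g\dd x,
 \label{eq:radial}
\end{equation}
where $\mathcal B(b,u):=(d+2-\gamma+\Lambda\sqrt b)\,w(u)+\{\gamma b+(2-\gamma)u\}\,w'(u)$.
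\end{theorem}

The proof is in Appendix~\ref{app:radial}. The right side of \eqref{eq:radial} depends on the partition only through $f$. When $\Lambda=0$, the quantity $-2\mathcal B(b,b)$ is the radial Laplacian of $\Psi(|\cdot|^2)$ in dimension $d+2-\gamma$. Its fundamental solution is $|x|^{\gamma-d}$, which is locally integrable in $\R^d$ exactly when $\gamma>0$. This is how a positive gain enters the next result.

\begin{theorem}[Online distortion bounds]
\label{thm:online}
Let $\eta\in(0,1]$ and run \eqref{eq:online} from any $Y_0\in\Omega^k$. With $C$ depending on $\eta$, the following hold.
\begin{enumerate}
\item[(i)] For every $T\ge1$,
\[
 \frac1T\sum_{t<T}\E\,\D(Y_t)\le Ck^{-\eta/d}\Bigl(1+\frac{k^2}T\Bigr).
\]
\item[(ii)] If $\delta\in(0,1)$ and $T\ge k^2\log(e/\delta)$, then $T^{-1}\sum_{t<T}\D(Y_t)\le Ck^{-\eta/d}$ with probability at least $1-\delta$.
\item[(iii)] If the initial codewords are independent with densities at most $\kappa$, the right side in (i) can be replaced by $C(k^{-\eta/d}+\kappa k/T)$.
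\end{enumerate}
The same bounds hold if step $t$ uses a gain $\gamma_t\in[\eta,1]$ and a density $\rho_t$ satisfying Assumption~\ref{ass:data} with the same $\Omega,\Lambda$, both chosen as functions of the past. In that case $\D(Y_t)$ is computed under $\rho_t$.
\end{theorem}

Letting $T\to\infty$ in (i) shows that every invariant law of \eqref{eq:online} has mean distortion at most $Ck^{-\eta/d}$. With constant gain the distortion is not monotone, so the theorem has content even when $Y_0$ is optimal. The version with changing densities covers data produced by an encoder that is trained along with the codebook, as long as its output law satisfies Assumption~\ref{ass:data}.

\paragraph{The pair potential.}
Appendix~\ref{app:online} uses $U(Y)=\sum_{i<j}\Psi(|y_i-y_j|^2)$, where $\Psi(|x|^2)$ behaves like $|x|^{\eta-d}$ smoothed at a scale $r$. Its expected change in one step is at most
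\[
 -ck\D(Y)+Ckr^\eta+2r^{\eta-d}.
\]
The three terms are the repulsion, the cost of smoothing, and the self-interaction of the moving codeword. The last two balance at $r=k^{-1/d}$.

\paragraph{Codebook usage.}
Collapse is commonly measured by the perplexity $e^{H}$, where $H=-\sum_im_i\log m_i$. The differential entropy of $\rho$ is at most $H$ plus that of the residual $\xi-y(\xi)$. The latter is at most $\frac d2\log(2\pi e\D/d)$ by the Gaussian maximum-entropy bound. Hence $e^H\ge c\D^{-d/2}$. By Jensen's inequality, the time-averaged perplexity on the event in (ii) is at least $ck^{\eta/2}$. This exponent does not depend on the dimension.

\section{Force Control and Initialization}

The batch rules do not move the codebook \eqref{eq:bad}, so they require a condition on the initialization. The case $\gamma=0$ of Theorem~\ref{thm:radial} identifies a suitable one.

\begin{proposition}[Local distortion controls global distortion]
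\label{prop:force}
Let $B\subset\Omega$ be a ball of positive radius. With $C$ depending on its radius, every $Y\in\Omega^k$ satisfies
\begin{equation}
 \D(Y)\le C\Bigl\{\Pf(Y)+\int_Bf_Y\Bigr\}.
 \label{eq:force}
\end{equation}
\end{proposition}

Thus a codebook that is dense in one ball can be nearly stationary only if it is good on all of $\Omega$. We obtain such a ball from the initialization.

\begin{assumption}[Random initialization]
\label{ass:init}
The initial codewords are i.i.d.\ with a density $\mu_0$ on $\Omega$ such that $\kappa^{-1}\mathbf 1_Q\le\mu_0\le\kappa$, for a constant $\kappa$ and a nondegenerate cube $Q\subset\Omega$.
\end{assumption}

The uniform law on an arbitrarily small fixed cube is an example.

\begin{proposition}[Occupancy]
\label{prop:occupancy}
Under Assumption~\ref{ass:init}, with constants depending on $Q,\kappa$, the following hold with probability at least $1-Ce^{-c\sqrt k}$: $\sup_Qf_{Y_0}\le Ck^{-1/(d+1)}$, and
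\begin{equation}
 \int_Qf_Y\le C\Bigl\{k^{-1/(d+1)}+\frac{\norm{Y-Y_0}^2}k\Bigr\}
 \qquad\text{for all }Y\in\Omega^k .
 \label{eq:occupancy}
\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:force}.

\section{Batch $k$-Means: Gradient Descent and Lloyd's Algorithm}

\subsection{Volume expansion and thin cells}

Proposition~\ref{prop:force} bounds $\sum_i|F_i|$ from below, whereas gradient descent dissipates $\norm F^2=\sum_i|F_i|^2$. Cauchy--Schwarz loses a factor $k$ between these quantities, which is too much to keep $\norm{Y_t-Y_0}^2/k$ small. We show that along a randomly initialized trajectory far fewer cells carry the force.

Let $\mathcal O$ be the open set of codebooks with distinct codewords in the interior of $\Omega$. For $Y\in\mathcal O$, let $\Gamma_{ij}=\overline V_i\cap\overline V_j$, let $\sigma$ be $(d-1)$-dimensional surface measure, and define
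\begin{equation}
 h_{ij}=\int_{\Gamma_{ij}}\frac{f\rho}{|y_i-y_j|}\dd\sigma,\qquad
 h_i=\sum_{j\ne i}h_{ij},\qquad
 \Theta(Y)=1+\sum_i\min\{h_i,1\}.
 \label{eq:theta}
\end{equation}
The number $h_i$ is the contribution of the moving cell boundary to the divergence of $F_i$ in $y_i$.

\begin{proposition}[Expansion and force concentration]
\label{prop:expansion}
Every $Y\in\mathcal O$ satisfies
\begin{equation}
 \norm{F(Y)}^2\ge c\,\Pf(Y)^{d+2}\,\Theta(Y)^{-d/2}.
 \label{eq:concentration}
\end{equation}
Under Assumption~\ref{ass:init}, gradient descent with $0<\eta\le1/2$ stays in $\mathcal O$ almost surely. For each $T\ge1$, with probability at least $1-e^{-k}$,
\begin{equation}
 \eta\sum_{t<T}\Theta(Y_t)\le(16d+1)\eta T+8k\{1+\log(\kappa|\Omega|)\}.
 \label{eq:budget}
\end{equation}
\end{proposition}

\subsection{Distortion rates}

\begin{theorem}[Gradient descent]
\label{thm:gd}
Let Assumption~\ref{ass:init} hold and run \eqref{eq:gd} with $0<\eta\le1/2$. With probability at least $1-Ce^{-c\sqrt k}$,
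\[
 \D(Y_t)\le Ck^{-1/(d+1)}\qquad\text{for all }t\ge k/\eta .
\]
The constants depend on $Q$ and $\kappa$, but not on $\eta$.
\end{theorem}

\begin{theorem}[Lloyd's algorithm]
\label{thm:lloyd}
Suppose every point of a ball $B\subset\Omega$ of positive radius is within distance $\delta\in(0,1/2]$ of a codeword of $Y_0$. With $C$ depending on the radius of $B$, the iterates of \eqref{eq:lloyd} satisfy
\[
 \D(Y_t)\le C\Bigl\{\frac1t+\frac1{\log(1/\delta)}\Bigr\}\qquad\text{for all }t\ge1 .
\]
Under Assumption~\ref{ass:init} with $k\ge2$, the bound $\D(Y_t)\le C(1/t+1/\log k)$ holds for all $t\ge1$ with probability at least $1-Ce^{-c\sqrt k}$, with constants depending on $Q,\kappa$.
\end{theorem}

The proofs are in Appendix~\ref{app:batch}. Lloyd's algorithm divides the force by the cell mass, so codewords with tiny cells can move quickly while dissipating little. For this reason we control the dense ball for only logarithmically many of its iterations.

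\section{Conclusion and Limitations}

On a convex support with a positive Lipschitz density, $k$-means spreads a concentrated codebook by its own dynamics. To reach distortion $\varepsilon$, the online rule needs $O(\varepsilon^{-d/\eta})$ codewords from any start, and gradient descent needs $O(\varepsilon^{-(d+1)})$ from a random one. In both cases the number of updates is polynomial in $k$. At unit gain, the required codebook size is the square of the smallest possible size, up to a constant.

We do not prove the optimal rate $k^{-2/d}$, and we do not claim that our exponents are sharp. The online bound is time-averaged and weakens as $\eta\to0$. The batch results use population updates, and a polynomial dependence on $k$ for Lloyd's algorithm remains open. Our constants are exponential in $\Lambda R$, and we have not tracked their dependence on $d$.

\appendix

\section{Proof of the Radial Inequality}
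\label{app:radial}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
For $s\in[0,1]$, the number $a+s\gamma(v-a)$ lies between $a$ and $v$. The value of $w$ there is at most $w(v)$ if $a\ge v$, and at least $w(v)$ if $a\le v$. In both cases,
\begin{equation}
 \Delta_z(x)\le(a-v)\,w(v).
 \label{eq:monotone}
\end{equation}
Expanding $a=|(x-z)-(x-y(x))|^2$ gives $a=b-(x-z)\cdot\nabla f+f$ almost everywhere. Hence
\begin{equation}
 a-v=(2-\gamma)f-(x-z)\cdot\nabla f .
 \label{eq:av}
\end{equation}
Define
\[
 W(x):=\int_0^{f(x)}w(v_g)\dd g .
\]
This function is nonnegative and Lipschitz on $\Omega$. Since $(x-z)\cdot\nabla b=2b$, the chain rule gives, almost everywhere,
\begin{equation}
 (x-z)\cdot\nabla W=w(v)\,(x-z)\cdot\nabla f+2b\int_0^fw'(v_g)\dd g .
 \label{eq:chain}
\end{equation}
Integrating the derivative of $g\mapsto g\,w(v_g)$ and using $(1-\gamma)g=b-v_g$ gives
\begin{equation}
 f\,w(v)=\int_0^f\{w(v_g)-(b-v_g)w'(v_g)\}\dd g .
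 \label{eq:ftc}
\end{equation}
Multiply \eqref{eq:av} by $w(v)$ and substitute \eqref{eq:chain} and \eqref{eq:ftc}. Because $2b-(2-\gamma)(b-v_g)=\gamma b+(2-\gamma)v_g$, we obtain
\begin{equation}
 (a-v)w(v)=-(x-z)\cdot\nabla W+(2-\gamma)W
   +\int_0^f\{\gamma b+(2-\gamma)v_g\}w'(v_g)\dd g .
 \label{eq:pointwise}
\end{equation}
Let $n$ be the outer unit normal of $\Omega$. Convexity and $z\in\Omega$ imply $(x-z)\cdot n\ge0$ on $\partial\Omega$. Also $|\nabla\rho|\le\Lambda\rho$ almost everywhere in $\Omega$. The divergence theorem therefore gives
\begin{align*}
 -\int_\Omega\rho\,(x-z)\cdot\nabla W
 &=\int_\Omega W\{d\,\rho+(x-z)\cdot\nabla\rho\}
   -\int_{\partial\Omega}W\rho\,(x-z)\cdot n\dd\sigma\\
 &\le\int_\Omega(d+\Lambda\sqrt b)\,W\rho .
\end{align*}
Integrating \eqref{eq:monotone} and \eqref{eq:pointwise} against $\rho$ now proves \eqref{eq:radial}.
\end{proof}

\section{Proofs for the Online Rates}
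\label{app:online}

In this appendix constants may depend on $\eta$, but not on $r$. For $0<r\le1$, set
\begin{equation}
 p=\frac{d+2-\eta}2,\quad K=\frac{\Lambda+1}{\sqrt\eta},\quad
 w(u)=(u+r^2)^{-p}e^{-K\sqrt{u+r^2}},\quad
 \Psi(u)=\int_u^\infty w .
 \label{eq:kernel}
\end{equation}
The function $\Psi$ is decreasing. Since $p-1=(d-\eta)/2\ge1/2$,
\begin{equation}
 0\le\Psi(u)\le2(u+r^2)^{(\eta-d)/2}.
 \label{eq:psi-bound}
\end{equation}

\begin{lemma}[Repulsion from one codeword]
\label{lem:repulsion}
For the weight \eqref{eq:kernel}, every $\gamma\in[\eta,1]$, every $Y\in\Omega^k$, and every codeword $z$ of $Y$,
\[
 \int_\Omega\Delta_z\,\rho\le-c\,\D(Y)+Cr^\eta .
\]
\end{lemma}

\begin{proof}
Let $0\le b\le R^2$ and $\eta b\le u\le b$; this covers all pairs $(b,v_g)$ in \eqref{eq:radial}. Put $q=u+r^2$ and $Z=\gamma b+(2-\gamma)u$. Then
\[
 -\frac{w'(u)}{w(u)}=\frac pq+\frac K{2\sqrt q},\qquad
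 Z\ge2u,\qquad Z\ge\eta b+q-r^2\ge2\sqrt{\eta bq}-r^2 .
\]
Use the first lower bound on $Z$ with $p/q$ and the second with $K/(2\sqrt q)$. Since $d+2-\gamma\le2p$,
\begin{align*}
 \frac{\mathcal B(b,u)}{w(u)}
 &\le2p+\Lambda\sqrt b-\frac{2pu}q-K\sqrt{\eta b}+\frac{Kr^2}{2\sqrt q}\\
 &=\frac{2pr^2}q+\frac{Kr^2}{2\sqrt q}-\sqrt b
 \;\le\;\frac{Cr^2}q-\sqrt b,
\end{align*}
where the last step uses $q\le R^2+1$. Now $q\ge\eta(b+r^2)$ and $w(b)\le w(u)\le q^{-p}$. Therefore
\[
 \mathcal B(b,u)\le Cr^2(b+r^2)^{-p-1}-\sqrt b\,w(b).
\]
Insert this in \eqref{eq:radial}. Using $f\le b$ and the upper bound on $\rho$ in the positive term gives
\[
 \int_\Omega\Delta_z\,\rho
 \le Cr^2\int_{\R^d}(|x|^2+r^2)^{-p}\dd x-\int_\Omega\sqrt b\,w(b)f\rho .
\]
The first integral converges because $2p\ge d+1$. By scaling, the first term is $Cr^{2+d-2p}=Cr^\eta$. On $\{b\ge r^2\}$ we have $\sqrt b\,w(b)\ge c\,b^{1/2-p}\ge cR^{1-2p}$. On $\{b<r^2\}$ we have $f<r^2$, so this set contributes at most $r^2$ to $\D(Y)$. The last integral is thus at least $c\{\D(Y)-r^2\}$. Since $r^2\le r^\eta$, the lemma follows.
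\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We treat the general case of gains $\gamma_t$ and densities $\rho_t$. Take $r=k^{-1/d}$ and
\[
 U(Y):=\sum_{i<j}\Psi(|y_i-y_j|^2)\ge0 .
\]
This function does not depend on $\gamma_t$ or $\rho_t$. By \eqref{eq:psi-bound}, $\Psi(0)\le2k^{1-\eta/d}$.

Suppose $Y_t=Y$ and the sample is $x$. Only the codeword with index $i(x)$ moves, so \eqref{eq:increment} gives
\[
 U(Y_{t+1})-U(Y_t)=\gamma_t\sum_{j\ne i(x)}\Delta_{y_j}(x).
\]
The omitted term is $\gamma_t\Delta_{y(x)}(x)=\Psi(\gamma_t^2f(x))-\Psi(0)\ge-\Psi(0)$. Hence
\[
 U(Y_{t+1})-U(Y_t)\le\gamma_t\sum_{j=1}^k\Delta_{y_j}(x)+\Psi(0).
\]
Let $\mathcal F_t$ denote the past, including $Y_t,\gamma_t,\rho_t$. Integrating against $\rho_t$ and applying Lemma~\ref{lem:repulsion} to each $y_j$ yields
\begin{equation}
 \E[U(Y_{t+1})\mid\mathcal F_t]-U(Y_t)\le-ck\,\D(Y_t)+Ck^{1-\eta/d}.
 \label{eq:drift}
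\end{equation}
Let $M_T=\sum_{t<T}\{U(Y_{t+1})-\E[U(Y_{t+1})\mid\mathcal F_t]\}$, a martingale with mean zero. Summing \eqref{eq:drift} and using $U(Y_T)\ge0$ gives
\begin{equation}
 \frac1T\sum_{t<T}\D(Y_t)\le Ck^{-\eta/d}+\frac{U(Y_0)+M_T}{ckT}.
 \label{eq:summed}
\end{equation}

For (i), take expectations and use $U(Y_0)\le k^2\Psi(0)/2\le k^{3-\eta/d}$.

For (ii), one step changes $U$ by at most $k\Psi(0)$, so the increments of $M$ are bounded by $4k^{2-\eta/d}$. By Azuma's inequality, with probability at least $1-\delta$,
\[
 M_T\le4k^{2-\eta/d}\sqrt{2T\log(1/\delta)} .
\]
When $T\ge k^2\log(e/\delta)$, both this quantity and $U(Y_0)$ are at most $Ck^{1-\eta/d}T$. Substitution in \eqref{eq:summed} proves (ii).

For (iii), independence and \eqref{eq:psi-bound} give
\[
 \E\,U(Y_0)\le\kappa k^2\int_{B(0,R)}|x|^{\eta-d}\dd x\le C\kappa k^2 .
\]
Taking expectations in \eqref{eq:summed} completes the proof.
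\end{proof}

\section{Proofs for Force Control and Initialization}
\label{app:force}

\begin{proof}[Proof of Proposition~\ref{prop:force}]
Write $B=B(x_0,4s)$. Suppose first that $\sqrt{f(x_1)}>s/4$ for some $x_1\in B(x_0,2s)$. Then $f\ge s^2/64$ on $B(x_1,s/8)\subset B$, so $\int_Bf\ge c$. Since $\D\le R^2$, inequality \eqref{eq:force} holds.

Otherwise $\sqrt f\le s/4$ on $B(x_0,2s)$. Choose a codeword $z$ with $|z-x_0|\le s/4$, so that $B(z,s)\subset B(x_0,2s)$. Take $\gamma=0$ in \eqref{eq:variables}. Then
\[
 v(x)=|x-z|^2-f(x)=\max_i\{2(x-z)\cdot(y_i-z)-|y_i-z|^2\}
\]
is convex, vanishes at $z$, and is at least $s^2/2$ on the sphere $|x-z|=s$. By convexity along rays from $z$,
\[
 v_g(x)\ge v(x)\ge s^2/2\qquad\text{whenever }|x-z|\ge s\text{ and }0\le g\le f(x).
\]
Choose $w(u)=e^{-Ku}$ with $K=(d+3+\Lambda R)/s^2$. Then
\[
 \mathcal B(b,v_g)=e^{-Kv_g}\,(d+2+\Lambda\sqrt b-2Kv_g).
\]
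This is at most $-e^{-KR^2}$ outside $B(z,s)$ and at most $d+2+\Lambda R$ inside. Theorem~\ref{thm:radial} gives
\[
 \int_\Omega\Delta_z\,\rho\le-c\,\D(Y)+C\int_Bf .
\]
For $\gamma=0$ we also have $\Delta_z=(a-v)w(a)$ and $a-v=-2(y(x)-z)\cdot(x-y(x))$. Hence
\[
 \int_\Omega\Delta_z\,\rho=-2\sum_iw(|y_i-z|^2)\,(y_i-z)\cdot F_i\ge-2R\,\Pf(Y).
\]
The last two displays prove \eqref{eq:force}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occupancy}]
Partition $Q$ into $n^d$ equal subcubes, where $n=\lceil k^{1/(2d+2)}\rceil$. Then $n^d\le2^d\sqrt k$. The number of initial codewords in a given subcube is binomial with mean at least $\lambda:=k|Q|/(\kappa n^d)\ge c\sqrt k$. By the Chernoff bound and a union bound, every subcube contains at least $\lambda/2$ codewords, except with probability at most $n^de^{-\lambda/8}\le Ce^{-c\sqrt k}$.

On this event $f_{Y_0}\le Cn^{-2}\le Ck^{-1/(d+1)}$ on $Q$. Let $I$ be the set of indices whose initial positions $y_i^0$ lie in a given subcube. For $x$ in that subcube and any $Y$,
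\[
 f_Y(x)\le\frac1{|I|}\sum_{i\in I}|x-y_i|^2
 \le Cn^{-2}+\frac4\lambda\sum_{i\in I}|y_i-y_i^0|^2 .
\]
Integrate over the subcube, whose volume is $|Q|/n^d=\kappa\lambda/k$, and sum over the subcubes. This gives \eqref{eq:occupancy}.
\end{proof}

\section{Proofs for the Batch Rates}
\label{app:batch}

\subsection{Force Concentration}

We use the Sobolev--Poincar\'e inequality on the interior of $\Omega$ \citep[Section~3.4]{af\string p}: a function $g$ of bounded variation with mean $\bar g$ satisfies $\norm{g-\bar g}_{L^{d/(d-1)}}\le C|Dg|(\operatorname{int}\Omega)$. If $g$ vanishes on at least half of $\Omega$, the left side is at least $c|\bar g|$. In that case
\begin{equation}
 \norm g_{L^{d/(d-1)}}\le C|Dg|(\operatorname{int}\Omega).
 \label{eq:sobolev}
\end{equation}

\begin{proof}[Proof of \eqref{eq:concentration}]
We may assume $\Pf>0$. Let $\ell>0$ satisfy $\ell^d\le|\Omega|/2$. Call an index $i$ \emph{light} if $|V_i|\le\ell^d$ and $h_i\le1$. For such an index, apply H\"older's inequality and \eqref{eq:sobolev} to $g=\sqrt f\,\mathbf 1_{V_i}$:
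\[
 |F_i|\le C\int g\le C\ell\norm g_{L^{d/(d-1)}}
 \le C\ell\Bigl\{|V_i|+\sum_{j\ne i}\int_{\Gamma_{ij}}\sqrt f\dd\sigma\Bigr\}.
\]
The outer normal $n$ of $V_i$ satisfies $(x-y_i)\cdot n=|y_i-y_j|/2$ on $\Gamma_{ij}$, and $(x-y_i)\cdot n\ge0$ on the rest of $\partial V_i$. The divergence theorem thus gives $\sum_{j\ne i}|y_i-y_j|\,\sigma(\Gamma_{ij})\le2d|V_i|$. By Cauchy--Schwarz and the lower bound on $\rho$,
\[
 \sum_{j\ne i}\int_{\Gamma_{ij}}\sqrt f\dd\sigma\le C\sqrt{h_i|V_i|}.
\]
Summing over the light indices and applying Cauchy--Schwarz again,
\[
 \sum_{i\text{ light}}|F_i|\le C_1\ell\sqrt\Theta .
\]
Enlarge $C_1$ so that $\{R/(2C_1)\}^d\le|\Omega|/2$. The choice $\ell=\Pf/(2C_1\sqrt\Theta)$ is then admissible. With this choice, the remaining indices carry total force at least $\Pf/2$. Their number is at most
\[
 |\Omega|\ell^{-d}+\Theta\le C\,\Theta^{d/2}\Pf^{-d},
\]
where we used $d\ge2$, $\Theta\ge1$, and $\Pf\le R$. Cauchy--Schwarz over these indices gives $\Pf^2/4\le C\Theta^{d/2}\Pf^{-d}\norm F^2$.
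\end{proof}

\subsection{Volume Expansion}

We use the following case of \citet[Theorem~1 and Proposition~1.1]{gournay}, obtained by setting all Laguerre weights to zero. For a continuous $W^{1,1}$ density on a bounded convex set, $\D$ is $C^2$ near each codebook whose codewords are distinct and whose cells have positive volume. There $\nabla\D=-2F$ and $DF=-\mathbf M+\mathbf H$, where $\mathbf M=\operatorname{diag}(m_iI_d)$ and $\mathbf H$ is the symmetric matrix with quadratic form
\begin{equation}
 \zeta^\top\mathbf H\zeta=\sum_{i<j}\int_{\Gamma_{ij}}
 \frac{\{(x-y_i)\cdot\zeta_i-(x-y_j)\cdot\zeta_j\}^2}{|y_i-y_j|}\,\rho\dd\sigma .
 \label{eq:hessian}
\end{equation}
These hypotheses hold on $\mathcal O$.

\begin{lemma}[Jacobian of one step]
\label{lem:jacobian}
For $0<\eta\le1/2$, the map $\Phi(Y)=Y+\eta F(Y)$ is an injective $C^1$ map of $\mathcal O$ into itself, and
\[
 \log\det D\Phi(Y)\ge-2d\eta+\frac\eta8\{\Theta(Y)-1\}.
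\]
\end{lemma}

\begin{proof}
For $Y\in\mathcal O$, both $y_i$ and the centroid of $V_i$ are interior points of this convex cell. The new codeword is a convex combination of them, so $\Phi(Y)\in\mathcal O$. For each $x$,
\[
 \norm Y^2-f_Y(x)=\max_i\Bigl\{\sum_{j\ne i}|y_j|^2+2x\cdot y_i-|x|^2\Bigr\}
\]
is convex in $Y\in(\R^d)^k$. Thus $Y+F(Y)$ is the gradient on $\mathcal O$ of the convex function $\{\norm Y^2-\D(Y)\}/2$. It follows that $\Phi(Y)=(1-\eta)Y+\eta\{Y+F(Y)\}$ is strictly monotone, and hence injective.

We have $\frac12I\preceq I-\eta\mathbf M\preceq I$ and $\mathbf H\succeq0$. Therefore
\begin{align*}
 \det D\Phi
 &=\det(I-\eta\mathbf M)\,
   \det\bigl(I+\eta\mathbf H^{1/2}(I-\eta\mathbf M)^{-1}\mathbf H^{1/2}\bigr)\\
 &\ge e^{-2d\eta}\det(I+\eta\mathbf H),
\end{align*}
using $\sum_im_i=1$ and $1-u\ge e^{-2u}$ on $[0,1/2]$.

For $S\subset\{1,\ldots,k\}$, let $\mathbf H_S$ be the principal submatrix formed by the blocks in $S$. Eigenvalue interlacing gives $\det(I+\eta\mathbf H)\ge\det(I+\eta\mathbf H_S)$. For $\zeta$ supported on $S$, discard from \eqref{eq:hessian} the nonnegative terms with both indices in $S$. What remains is a block-diagonal positive semidefinite form, whose $i$th block has trace $\sum_{j\notin S}h_{ij}$. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
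\[
 \log\det(I+\eta\mathbf H)\ge\sum_{i\in S}\log\Bigl(1+\eta\sum_{j\notin S}h_{ij}\Bigr).
\]
Now take $S$ uniformly at random. Given $i\in S$, the variable $\chi=\sum_{j\notin S}h_{ij}$ has the same law as $h_i-\chi$. Moreover, $\log(1+\eta\chi)+\log(1+\eta(h_i-\chi))\ge\log(1+\eta h_i)$. Averaging over $S$ gives
\[
 \log\det(I+\eta\mathbf H)\ge\frac14\sum_i\log(1+\eta h_i)
 \ge\frac\eta8\sum_i\min\{h_i,1\},
\]
because $\log(1+u)\ge u/2$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:budget}]
The codebook $Y_0$ lies in $\mathcal O$ almost surely, and its density is at most $\kappa^k$. The $T$-fold composition $\Phi^T$ is injective, so a change of variables gives
\[
 \E\det D\Phi^T(Y_0)\le\kappa^k|\Phi^T(\mathcal O)|\le(\kappa|\Omega|)^k .
\]
By Markov's inequality and the chain rule, with probability at least $1-e^{-k}$,
\[
 \sum_{t<T}\log\det D\Phi(Y_t)\le k\{1+\log(\kappa|\Omega|)\}.
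\]
Lemma~\ref{lem:jacobian} turns this into \eqref{eq:budget}, completing the proof of Proposition~\ref{prop:expansion}.
\end{proof}

\subsection{Rate for Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Write $\D_t,\Pf_t,\Theta_t$ for the values at $Y_t$, and $G_t=\norm{F(Y_t)}$. Encoding with the old cells and the new codewords gives
\begin{equation}
 \D_{t+1}\le\D_t-2\eta G_t^2+\eta^2\sum_im_i|F_i(Y_t)|^2\le\D_t-\eta G_t^2 .
 \label{eq:descent}
\end{equation}
It therefore suffices to bound $\D_T$ for $T=\lceil k/\eta\rceil$. Note that $k\le\eta T\le2k$. We work on the intersection of the events in Propositions~\ref{prop:occupancy} and~\ref{prop:expansion}. There, applying Proposition~\ref{prop:force} to the ball inscribed in $Q$,
\begin{equation}
 \D_t\le C_2\Bigl\{\Pf_t+k^{-1/(d+1)}+\frac{\norm{Y_t-Y_0}^2}k\Bigr\},
 \qquad \eta\sum_{t<T}\Theta_t\le C_3k .
 \label{eq:two}
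\end{equation}

Let $\varepsilon=Lk^{-1/(d+1)}$, where $L\ge\max\{1,4C_2\}$ will be fixed at the end. No constant below depends on $L$. Suppose, for a contradiction, that $\D_T>\varepsilon$. Let $\tau$ be the first $t\le T$ such that
\begin{equation}
 \norm{Y_t-Y_0}^2>\frac{k\varepsilon}{4C_2},
 \label{eq:exit}
\end{equation}
and let $\tau=T$ if there is none. For $t<\tau$ we have $\D_t>\varepsilon$, so \eqref{eq:two} gives $\Pf_t\ge\D_t/(2C_2)$. By \eqref{eq:concentration},
\begin{equation}
 G_t^2\ge c\,\D_t^{d+2}\,\Theta_t^{-d/2}\qquad(t<\tau).
 \label{eq:loj}
\end{equation}

Partition these times into the sets $I_j=\{t<\tau:2^j\varepsilon<\D_t\le2^{j+1}\varepsilon\}$, $j\ge0$, and put $s_j=\eta|I_j|$. Each $I_j$ consists of consecutive integers, so \eqref{eq:descent} implies
\begin{equation}
 \eta\sum_{t\in I_j}G_t^2\le2^{j+1}\varepsilon .
 \label{eq:level}
\end{equation}
For nonempty $I_j$, Jensen's inequality for $u\mapsto u^{-d/2}$ and \eqref{eq:two} give
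\[
 \eta\sum_{t\in I_j}\Theta_t^{-d/2}\ge s_j\Bigl(\frac{C_3k}{s_j}\Bigr)^{-d/2}.
\]
Combining this with \eqref{eq:loj} and \eqref{eq:level},
\[
 s_j^{1+d/2}\le Ck^{d/2}(2^j\varepsilon)^{-(d+1)}=Ck^{1+d/2}(2^jL)^{-(d+1)} .
\]
Since $(d+1)/(1+d/2)\ge3/2$, it follows that $s_j\le Ck(2^jL)^{-3/2}$. Summing over $j$ gives
\[
 \eta\tau\le CkL^{-3/2}.
\]
Cauchy--Schwarz on each $I_j$ and \eqref{eq:level} also give
\[
 \norm{Y_\tau-Y_0}\le\sum_{j\ge0}\eta\sum_{t\in I_j}G_t
 \le\sum_{j\ge0}\sqrt{s_j\,2^{j+1}\varepsilon}
 \le C\sqrt{k\varepsilon}\,L^{-3/4}\sum_{j\ge0}2^{-j/4}.
\]
For a sufficiently large constant $L$, the first estimate implies $\tau<T$, and the second implies that \eqref{eq:exit} fails at $t=\tau$. This contradicts the definition of $\tau$. Hence $\D_T\le Lk^{-1/(d+1)}$.
\end{proof}

\subsection{Rate for Lloyd's Algorithm}

\begin{lemma}[Propagation of a dense ball]
\label{lem:propagation}
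Suppose $\sqrt{f_Y}\le\delta$ on $B(x_0,s)\subset\Omega$, where $s\ge3\delta>0$. If $Y^+$ is the Lloyd update of $Y$, then $\sqrt{f_{Y^+}}\le2\delta$ on $B(x_0,s-3\delta)$.
\end{lemma}

\begin{proof}
Let $x\in B(x_0,s-3\delta)$ and $i=i(x)$. Then $B(y_i,2\delta)\subset B(x_0,s)$. The set $\{x'\in\Omega:|x'-y_i|^2=f_Y(x')\}$ is convex and contains both $y_i$ and $V_i$. If it had a point farther than $\delta$ from $y_i$, it would have one at a distance in $(\delta,2\delta]$, contradicting the hypothesis. Thus $V_i\subset B(y_i,\delta)$. It follows that $|y_i^+-y_i|\le\delta$ and $|x-y_i^+|\le2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lloyd}]
Write $B=B(x_0,2s)$, and let $\D_t,\Pf_t$ be the values at $Y_t$. Since $\D\le R^2$, we may assume $\delta\le1/4$ and $3\sqrt\delta\le s$. Set $t_0=\lfloor\frac12\log_2(1/\delta)\rfloor\ge c\log(1/\delta)$. By induction, Lemma~\ref{lem:propagation} gives
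\[
 \sqrt{f_{Y_t}}\le2^t\delta\quad\text{on }B\bigl(x_0,\,2s-3(2^t-1)\delta\bigr),\qquad 0\le t\le t_0 .
\]
In particular $f_{Y_t}\le\delta$ on $B(x_0,s)$ for these times. Proposition~\ref{prop:force} then gives $\D_t\le C_4(\Pf_t+\delta)$. Encoding with the old cells and applying Cauchy--Schwarz also gives, for every $t$,
\[
 \D_{t+1}\le\D_t-\sum_{i:m_i>0}\frac{|F_i(Y_t)|^2}{m_i}\le\D_t-\Pf_t^2 .
\]
Let $1\le t\le t_0$ and suppose $\D_t>2C_4\delta$. For all $j<t$ we then have $\Pf_j\ge\D_j/(2C_4)$, and hence $\D_{j+1}^{-1}\ge\D_j^{-1}+(2C_4)^{-2}$. Summing shows that $\D_t\le4C_4^2/t$. Thus
\[
 \D_t\le\max\{2C_4\delta,\,4C_4^2/t\}\qquad(1\le t\le t_0).
\]
For $t>t_0$, use $\D_t\le\D_{t_0}$. Since $\delta\le1/\log(1/\delta)$, this proves the first assertion. The second follows for large $k$ from Proposition~\ref{prop:occupancy}, with $\delta=Ck^{-1/(2d+2)}$ and $B$ inscribed in $Q$. For bounded $k$ it follows from $\D\le R^2$.
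\end{proof}

\end{document}
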